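# A staircase law for the nonlinear memory capacity of time-delay reservoir computers with fast random masks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting memory capacity of nonlinear time-delay reservoirs, single or parallel, as the separation $d$ between neurons tends to zero. The kernel is analytic, the inputs are bounded, the mask rows are bounded and IID, the delays are bounded below, and the total number $N^*$ of neurons is at most polynomial in $1/d$. Suppose that the mask-averaged kernel does not depend on the input, as happens for normalized signals and isotropic masks, and that it has a stable, nondegenerate equilibrium. Let $\lambda$ be the ridge constant, and let $\log(N^*/\lambda)/\log(1/d)$ tend to a point of $(k,k+1)$. Then the capacity for every square-integrable task converges in probability to the fraction of its variance explained by sums of functions of $k$ input samples.

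In the same setting, the reservoir model of Grigoryeva, Henriques, Larger and Ortega, built with the equilibrium and slope of the averaged kernel and left untruncated in the input, is asymptotically exact when this ratio tends to a limit below two. It fails above two. A version of the law for unnormalized symmetric IID inputs at small input gain covers all linear and quadratic tasks when $k\ge1$.

## 1 Introduction

**Reservoir computing** processes a signal by feeding it to a fixed dynamical system and training only a linear readout. In a **time-delay reservoir (TDR)** the system is one nonlinear node with delayed feedback. A mask spreads each input sample over a delay period, and the neurons are values of the node taken a time $d$ apart. Such devices have been built in electronics and optics [1, 2].

What they can compute is known mostly from experiments and simulations. Grigoryeva, Henriques, Larger and Ortega [3, 4] obtained capacity formulas by linearizing the feedback while keeping the nonlinearity in the input. Their model is supported numerically, but has no error bound. The analytic results of [6] concern linear memory for small inputs, and a general framework for TDRs is proposed in [7]. The conservation law of Dambre et al. [5] fixes the total capacity of a noiseless reservoir, but not its distribution among tasks. The effect of noise on that distribution is examined in [8]. Universality theorems such as [9] choose the reservoir after the task. To our knowledge, no formula has been available for the regularized capacity of the nonlinear delay equation itself on general tasks.

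This paper provides one for random masks in the limit $d\to0$. The governing quantity is

$$\alpha=\lim_{d\to0}\frac{\log(N^*/\lambda)}{\log(1/d)}.\tag{1.1}$$

The results are the following.

**(i)** For inputs and masks that are balanced in the sense of (H1) below, and near a stable nondegenerate equilibrium, the capacity follows a **staircase law**. If $k<\alpha<k+1$, the reservoir captures every interaction among at most $k$ input samples, at any fixed lags and of any degree of nonlinearity, and it captures nothing orthogonal to these. The input may be multidimensional and dependent in time.

**(ii)** For **unnormalized symmetric IID inputs** and symmetric masks, the same law holds in the limit of small input gain for a class of tasks that includes, when $k\ge1$, all the linear and quadratic tasks of [4].

**(iii)** In the setting of (i), we find the **range of validity of the reservoir model**. Partial linearization, with the equilibrium and slope of the averaged kernel, is accurate for all tasks if $\alpha<2$. If $\alpha>2$, it assigns capacity zero to tasks whose true capacity tends to one.

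A staircase of similar shape is known for kernel regression in high dimension [10]. Here the input dimension is fixed, and all the features may come from one mask through one feedback loop. The upper bound combines averaging, in the spirit of [11], with Davie's estimate for rough equations [12]. The lower bound uses iterated Lie derivatives as in [14]. Its main step is a counting argument showing that the neurons produced by one mask can emulate those that other masks would have produced. This plays the role that Norris-type lemmas [16] play for rough paths.

Section 2 fixes the setup. Section 3 states and proves the results. Section 4 applies them to the Ikeda and Mackey-Glass kernels.

## 2 Notation and preliminaries

### 2.1 Notation

Let $Z\subset\mathbb R^n$ be compact. A point of $\Omega=Z^{\mathbb N}$ is an input history $(z_0,z_1,\dots)$, where $z_j$ is the sample at lag $j$. We write $\mathfrak B=C(\Omega,\mathbb C)$, with supremum norm $\|\cdot\|$ and open balls $B_\rho$ centered at zero. The shift is $(Su)(z_0,z_1,\dots)=u(z_1,z_2,\dots)$. Euclidean norms are written $|\cdot|$.

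The letter $K$ denotes constants that are independent of $d$, of the mask realization and of the size of the array. "With high probability" means with probability tending to one as $d\to0$. We use Cauchy estimates without comment. In particular, a holomorphic map bounded by $M$ on a ball is $KM$-Lipschitz on a fixed smaller ball.

We use the Earle-Hamilton theorem [13] in the following form. If $r'<r$, holomorphic maps $B_r\to B_{r'}$ contract the Carathéodory-Reiffen distance of $B_r$ by a common factor $\theta<1$. Hence a composition of $M$ such maps has an image of diameter at most $K\theta^M$, and each such map has a unique fixed point, which is the limit of its iterates.

### 2.2 The general setup for time-delay reservoir computing

**Continuous and discrete-time reservoirs.** The input $\{z(t)\}_{t\in\mathbb Z}$ is a stationary process with values in $Z$, and $\mu$ is the law of $(z(t),z(t-1),\dots)$. A TDR with $N$ neurons, delay $\tau=Nd$, real kernel $f$ and mask rows $c_1,\dots,c_N\in\mathbb R^n$ is governed by

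$$\dot x(s)=-x(s)+f\big(x(s-\tau)+I(s)\big).\tag{2.1}$$

Here $I(s)=c_i\cdot z(t)$ on the interval of length $d$ ending at $(t-1)\tau+id$, and the neuron $x_i(t)$ is the value of $x$ at that endpoint. The input gain is absorbed in the mask. The discrete-time TDR of [3, 4] is

$$(1+d)\,x_i(t)=x_{i-1}(t)+d\,f\big(x_i(t-1)+c_i\cdot z(t)\big),\qquad x_0(t)=x_N(t-1).\tag{2.2}$$

All results below hold for both versions.

**Parallel arrays with random masks.** For each $d$ we consider $p\ge1$ reservoirs driven by the same input, with $N_1,\dots,N_p$ neurons. These numbers and $p$ may depend on $d$, subject to

$$N_jd\ge\tau_0,\qquad N^*:=N_1+\dots+N_p\le d^{-K_0}$$

for fixed $\tau_0,K_0>0$. Each reservoir takes its kernel $f$ and a compactly supported mask law $\nu$ from a fixed finite list. All mask rows are drawn independently from the corresponding laws, and independently of the input. Hypotheses are imposed on every pair $(f,\nu)$ in the list, and we omit the index of the pair. The **averaged kernel** is

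$$F(x,z)=\int f(x+c\cdot z)\,\nu(dc).$$

**Memory capacity.** Let $\mathcal H$ be the space of centered real functions in $L^2(\mu)$, with norm $\|\cdot\|_2$. For fixed masks, let $U:\mathbb R^{N^*}\to\mathcal H$ send $w$ to the corresponding combination of centered neurons. Given a nonzero task $y\in\mathcal H$ and $\lambda>0$, let $w_\lambda$ minimize $\|y-Uw\|_2^2+\lambda|w|^2$. As in [4], the capacity is

$$C(y)=1-\frac{\|y-Uw_\lambda\|_2^2}{\|y\|_2^2},\qquad y-Uw_\lambda=\lambda(UU^*+\lambda)^{-1}y.\tag{2.3}$$

The ridge constant can be read as the variance of independent measurement noise on each neuron. For several simultaneous tasks, the squared norms in (2.3) are summed over the components, so it suffices to treat scalar tasks. We assume throughout that the limit (1.1) exists in $(0,\infty)$.

Let $\mathcal H_k\subset\mathcal H$ be the closed span of the centered functions of at most $k$ samples $z_{j_1},\dots,z_{j_k}$, and let $\Pi_k$ be the orthogonal projection onto it. For scalar inputs, for example, the centered version of $z_0^2+z_5^3$ lies in $\mathcal H_1$, and that of $z_0z_5$ lies in $\mathcal H_2$.

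## 3 Reservoir memory capacities for fast random masks

### 3.1 The staircase law

We use the following hypotheses at a point $\bar x\in\mathbb R$.

**(H1)** *Balance.* The kernel $f$ is real analytic near $\{\bar x+c\cdot z:c\in\operatorname{supp}\nu,\ z\in Z\}$, and $F(x,z)=F(x)$ does not depend on $z\in Z$ for $x$ near $\bar x$.

**(H2)** *Stability.* $F(\bar x)=\bar x$, and $\beta:=F'(\bar x)$ satisfies $0<|\beta|<1$.

**(H3)** *Nondegeneracy.* The constants and the functions $z\mapsto f(\bar x+c\cdot z)$, $c\in\operatorname{supp}\nu$, span a dense subspace of $C(Z,\mathbb R)$. The same holds with $f'$ in place of $f$.

The input is not required to be small. Capacities refer to the stationary response near $\bar x$, which exists with high probability by Proposition 3.5.

**Theorem 3.1.** *Assume (H1)–(H3). Let $0\ne y\in\mathcal H$, let $k\ge0$ be an integer, and let $\delta>0$. With high probability:*

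**(i)** *if $\alpha<k+1$, then $C(y)\le\|\Pi_ky\|_2^2/\|y\|_2^2+\delta$;*

**(ii)** *if $\alpha>k$, then $C(y)\ge\|\Pi_ky\|_2^2/\|y\|_2^2-\delta$.*

*In particular, for noninteger $\alpha$,*

$$C(y)\longrightarrow\frac{\|\Pi_{\lfloor\alpha\rfloor}y\|_2^2}{\|y\|_2^2}\quad\text{in probability}.$$

The next result dispenses with balance. For symmetric IID inputs, let $\mathcal O_k\subset\mathcal H$ be the closed span of the functions that are odd, separately, in each of more than $k$ samples. It is orthogonal to $\mathcal H_k$.

**Theorem 3.2.** *Let the input be IID and symmetric on $Z=-Z$. Let the mask rows be $\gamma c_i$, where the law of $c_i$ is symmetric and has compact support with nonempty interior. Suppose that $f$ is analytic near $\bar x=f(\bar x)$, that $|f'(\bar x)|<1$, and that $f^{(j)}(\bar x)\ne0$ for all $j\ge1$.*

*Let $k<\alpha<k+1$ and $0\neq y=y'+y''$, with $y'\in\mathcal H_k$ and $y''\in\mathcal O_k$. For every $\delta>0$ there is $\gamma_0>0$ such that, for each fixed $\gamma\in(0,\gamma_0)$, with high probability*

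$$\big|\,C(y)-\|y'\|_2^2/\|y\|_2^2\,\big|\le\delta.$$

For $k\ge1$, every centered linear or quadratic task has such a decomposition.

Finally, let $C^{\rm mod}$ be the capacity of the **averaged reservoir model**, obtained with the same masks by the substitution

$$f(x+I)\ \longmapsto\ f(\bar x+I)+\beta(x-\bar x)$$

in (2.1) or (2.2). In discrete time this is the VAR(1) model of [4] with two changes. The expansion in the input is not truncated, and the equilibrium and slope are those of $F$ instead of $f$.

**Theorem 3.3.**

**(i)** *Assume (H1) and (H2), and let $\varepsilon>0$. With high probability, simultaneously for all tasks and all $\lambda>0$,*

$$|C(y)-C^{\rm mod}(y)|\le (N^*/\lambda)^{1/2}d^{1-\varepsilon}.$$

*The model is therefore asymptotically exact whenever $\alpha<2$.*

**(ii)** *Assume also (H3), IID inputs and $\alpha>2$. Let $y=\varphi_1(z_i)\varphi_2(z_j)\neq0$, where $i\ne j$ and both factors are centered and square integrable. Then $C^{\rm mod}(y)=0$, while $C(y)\to1$ in probability.*

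### 3.2 A hierarchy of reservoir models

This subsection and the next use only the following hypothesis.

**(H0)** There are $r>0$ and $\vartheta<1$ such that $f$ is holomorphic near $\{\bar x+v+c\cdot z:v\in\mathbb C,\ |v|\le4r,\ c\in\operatorname{supp}\nu,\ z\in Z\}$, and

$$|F(\bar x+v,z)-\bar x|\le\vartheta r\qquad(|v|\le r,\ z\in Z).$$

Under (H1) and (H2), this holds for every sufficiently small $r$. In Theorem 3.2 it holds for every sufficiently small $r$ once $\gamma$ is small in terms of $r$.

**The reservoir as a flow on functions of the input.** Put $g_c(v,z)=f(\bar x+v+c\cdot z)-F(\bar x+v,z)$. On $B_{4r}$ define the bounded holomorphic vector fields

$$\bar V(u)=-u+F(\bar x+Su,z_0)-\bar x,\qquad W_c(u)=g_c(Su,z_0),\qquad V_c=\bar V+W_c.$$

For a small holomorphic field $Y$ on $B_{4r}$, let $T[Y]$ be its time-one flow in the continuous-time case. In the discrete-time case, let $T[Y](u)$ be the solution $u'$ near $u$ of $u'=u+Y(u')$. Picard iteration shows that $T[Y]$ is defined on $B_{3r}$ and is holomorphic in $(Y,u)$. In supremum norms,

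$$\|T[Y]-\mathrm{Id}\|\le\|Y\|,\qquad \|T[Y]-\mathrm{Id}-Y\|\le K\|Y\|^2.\tag{3.1}$$

Writing $x_i(t)=\bar x+u_i(z(t),z(t-1),\dots)$, both (2.1) and (2.2) become

$$u_i=T[dV_{c_i}](u_{i-1})\quad(1\le i\le N),\qquad u_0=Su_N.\tag{3.2}$$

A **run** is a set of consecutive indices. Its duration is $d$ times its cardinality, and its map is the composition of the corresponding steps in (3.2). Cut each reservoir into runs of duration between $\tau_0$ and $3\tau_0$, called **segments**. Call the masks **good** if every run $I$ within a segment satisfies

$$\sup_{|v|\le4r,\ z\in Z}\Big|\sum_{i\in I}g_{c_i}(v,z)\Big|\le|I|^{1/2}\log(1/d).\tag{3.3}$$

The summands are independent, centered, bounded and uniformly Lipschitz. Hoeffding's inequality on a $d$-net, followed by a union bound over polynomially many runs and net points, shows that the masks are good with high probability.

We now multiply the mask fluctuation $W_c$ by a large complex number.

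**Lemma 3.4.** *There is $r'<r$ with the following property. Fix $\varepsilon\in(0,1/2)$ and put $R=d^{-1/2+\varepsilon}$. For small $d$, good masks and $|\zeta|\le R$, consider the maps*

$$T_i^\zeta=T[d(\bar V+\zeta W_{c_i})].$$

*Every orbit that enters a segment in $B_r$ stays in $B_{3r/2}$ and leaves the segment in $B_{r'}$.*

*Proof.* Put $a=(1+\varepsilon)/2$ and $H_{ij}=\sum_{l=i+1}^j(T_l^\zeta-\mathrm{Id})$, and let $s=(j-i)d$. By (3.1), (3.3) and $s\ge d$, we have on $B_{3r}$

$$\|H_{ij}-s\bar V\|\le d^\varepsilon s^{1/2}\log(1/d)+Ksd^{2\varepsilon}\le\eta s^a,$$

where $\eta=\eta(d)\to0$. Thus $H_{ij}$ has norm and Lipschitz constant at most $K_1s^a$ on $B_{2r}$.

We follow the induction of [12]. Suppose that $u_i,\dots,u_{j-1}\in B_{2r}$, and put $J_{ij}=u_j-u_i-H_{ij}(u_i)$. We claim that $\|J_{ij}\|\le K_2s^{2a}$ whenever $K_2s^a\le K_1$, where

$$K_2=\frac{2K_1^2}{1-(2/3)^{2a-1}}.$$

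For one step, $J_{ij}=0$. Otherwise split at an index $l$ so that both parts have duration at most $2s/3$. Then

$$J_{ij}=J_{il}+J_{lj}+H_{lj}(u_l)-H_{lj}(u_i).$$

The induction hypothesis gives $\|u_l-u_i\|\le2K_1s^a$. Hence $\|J_{ij}\|\le\big(K_2(2/3)^{2a-1}+2K_1^2\big)s^{2a}$, which proves the claim.

It follows that $u_j=u_i+s\bar V(u_i)+O(s^{2a}+\eta s^a)$. Cut the segment into $O(1/s)$ pieces of duration at most $s$. By Gronwall's inequality, up to and including its first exit from $B_{2r}$, the orbit is within $K(s^{2a-1}+\eta s^{a-1})$ of the orbit $\bar u$ of $\bar V$ with the same starting point. This is arbitrarily small if we choose first $s$ and then $d$ small. By (H0) and variation of constants,

$$\|\bar u(t)\|\le e^{-t}\|\bar u(0)\|+(1-e^{-t})\vartheta r.$$

So there is no exit, and any $r'$ strictly between $\big(e^{-\tau_0}+(1-e^{-\tau_0})\vartheta\big)r$ and $r$ works. ∎

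Let $\mathfrak M\subset\mathfrak B$ be the closed unital algebra generated by the functions $F(\bar x+v,z_j)$, with $|v|\le4r$ and $j\ge0$. Let $\mathcal P_m$ be the closed span of the products

$$b\,\varphi_1(z_{j_1})\cdots\varphi_m(z_{j_m}),\qquad b\in\mathfrak M,\quad\varphi_l\in C(Z).$$

**Proposition 3.5.** *Assume (H0) and fix $\varepsilon\in(0,1/2)$. For small $d$ and good masks, (3.2) has a unique solution with $u_0\in B_r$. It is real, it lies in $B_{3r/2}$, and*

$$u_i=\sum_{m\ge0}u_i^{(m)},\qquad u_i^{(m)}\in\mathcal P_m,\qquad\|u_i^{(m)}\|\le2r\,d^{m(1/2-\varepsilon)}.\tag{3.4}$$

*Proof.* By Lemma 3.4, the map $S\circ T_N^\zeta\circ\dots\circ T_1^\zeta$ sends $B_r$ into $B_{r'}$. Its iterates starting from zero converge to its unique fixed point, uniformly in $|\zeta|<R$. The resulting orbit $u_i(\zeta)$ is holomorphic in $\zeta$, real for real $\zeta$, and contained in $B_{3r/2}$. Let $u_i^{(m)}$ be its Taylor coefficients at zero. Cauchy's estimate gives the bound in (3.4), and $\zeta=1$ gives the solution of (3.2).

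Let $\mathfrak A$ consist of the bounded holomorphic $\mathfrak B$-valued functions on $|\zeta|<R$ whose $m$th coefficient lies in $\mathcal P_m$ for every $m$. This is a closed algebra containing $\mathfrak M$. It is stable under $S$ and under multiplication by $\zeta\varphi(z_0)$, for $\varphi\in C(Z)$.

Expanding $F$ and $g_c$ in powers of $v$ shows that $\bar V+\zeta W_c$ sends the elements of $\mathfrak A$ of norm less than $4r$ into $\mathfrak A$. The Picard iterations defining $T_i^\zeta$, and the fixed point iteration above, therefore remain in $\mathfrak A$. Hence $u_i(\cdot)\in\mathfrak A$. ∎

*Proof of Theorem 3.3(i).* Under (H1) and (H2) we have $\bar V(0)=0$, so $u_i^{(0)}=0$. Differentiating in $\zeta$ at zero shows that $u_i^{(1)}$ solves (3.2) with $V_c$ replaced by

$$u\longmapsto-u+\beta Su+f(\bar x+c\cdot z_0)-\bar x.$$

This is the averaged reservoir model. If $U_1$ is its readout operator, (3.4) gives $\|U-U_1\|\le K\sqrt{N^*}d^{1-2\varepsilon}$. The resolvent identity and the bound $\|(UU^*+\lambda)^{-1}U\|\le1/(2\sqrt\lambda)$ give

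$$\|\lambda(UU^*+\lambda)^{-1}-\lambda(U_1U_1^*+\lambda)^{-1}\|\le\|U-U_1\|/\sqrt\lambda.$$

By (2.3), the two capacities differ by at most twice this quantity. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 3.3 The readouts available to a single mask

To use an interaction of order $k$, a readout must cancel all the larger terms in (3.4). We first construct this cancellation with auxiliary masks and then transfer it to the actual one. The transfer is possible because the relevant information about the reservoir has a short description.

Fix $0<\varepsilon<1/8$, $\sigma\ge2$ and a segment. Relabel its neurons $u_1,\dots,u_m$, so that $m\asymp1/d$, and call its entry state $u_0$. A real $v\in\mathfrak B$ is **accessible** if there is $w\in\mathbb R^m$ with

$$|w|^2\le d^{1-2\varepsilon},\qquad\Big\|v-\sum_iw_iu_i\Big\|\le2d^{\sigma-1}.$$

All estimates in this subsection are uniform over segments.

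**Lemma 3.6.** *For small $d$ there is a deterministic family of at most $\exp(d^{-3\varepsilon})$ pairs $(b,\mathcal K)$, with $b\in B_r$ and $\mathcal K\subset\mathfrak B$ closed, such that every good mask admits a pair with the following properties.*

**(a)** *The orbit $\hat u_0=b$, $\hat u_i=T[dV_{c_i}](\hat u_{i-1})$ satisfies $\|\hat u_i-u_i\|\le Kd^\sigma$.*

**(b)** *Every element of $\mathcal K$ is accessible.*

**(c)** *We have $\hat u_i\in\mathcal K$ for all but at most $d^{\varepsilon-1}$ indices $i\ge1$.*

*Proof. Step 1: short runs.* Put $\rho=d^{\varepsilon/2}$, and call a run short if its duration is at most $\rho$. We claim that, for each fixed $\sigma'$, there is a space $\mathcal T$ of bounded holomorphic maps $B_{2r}\to\mathfrak B$, of dimension at most $(\log(1/d))^K$, that approximates the map of every short run within $Kd^{\sigma'}$.

The field $V_c$ depends analytically on $c$ near the compact set $\operatorname{supp}\nu$. Finitely many local Taylor expansions therefore give a space $\mathcal W$ of dimension $O((\log(1/d))^n)$ and fields $\tilde V_c\in\mathcal W$ with $\|V_c-\tilde V_c\|\le d^{\sigma'}$. Replacing $V_c$ by $\tilde V_c$ changes the map of a short run by at most $Kd^{\sigma'}$.

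For a short run with rows $c_1,\dots,c_L$, the composition

$$T[\omega d\tilde V_{c_L}]\circ\dots\circ T[\omega d\tilde V_{c_1}]$$

is bounded on $B_{2r}$ and holomorphic for $|\omega|<1/(K\rho)$. At $\omega=1$, it differs from its Taylor polynomial of degree $J$ by $O(\rho^{J+1})$. Fix $J$ so large that this is $O(d^{\sigma'})$.

Comparing powers of $\omega$ in the integral or summed form of the equation shows that the nonconstant coefficients are combinations of elementary differentials [15, Chapter III]. These are the expressions built recursively as $D^lY(E_1,\dots,E_l)$, with $Y\in\mathcal W$, $l\ge0$ and $E_1,\dots,E_l$ elementary differentials. Only expressions containing at most $J$ fields occur. By multilinearity, they and the identity span a space of dimension $O((\dim\mathcal W)^J)$. This proves the claim.

In particular, the maps of short runs can be partitioned into $\exp((\log(1/d))^K)$ cells of diameter at most $Kd^{\sigma'}$.

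*Step 2: classes of masks.* Choose $M=O(\log(1/d))$ with $\theta^M\le d^\sigma$. Start from zero and pass through the $M$ segments that cyclically precede the given one, applying $S$ at each wrap-around. Then pass through the given segment. For a good mask this orbit stays in $B_{3r/2}$, and by the Earle-Hamilton theorem it reproduces $u_0,\dots,u_m$ within $Kd^\sigma$.

Cut these $M+1$ segments into $O(M/\rho)$ short runs at fixed positions. Classify good masks by the cells containing the maps of these runs. Each such map is $(1+K\rho)$-Lipschitz on $B_{3r/2}$. For two masks in one class, the orbits just described therefore differ at the endpoints of the runs by at most

$$K(M/\rho)e^{KM}d^{\sigma'}.$$

Neither $M$ nor the constant in the exponent depends on $\sigma'$. We may thus fix $\sigma'$ so that this is at most $d^\sigma$. For small $d$, the number of classes is at most $\exp(d^{-\varepsilon})$.

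Choose a representative of each class. Let $b$ be its entry state, and let $b_l$ be its states at the starts of the short runs of the given segment. Let $E$ be the real span of the functions $\operatorname{Re}Q(b_l)$, $Q\in\mathcal T$. Then $\dim E\le d^{-\varepsilon}$. For every mask in the class, $\|u_0-b\|\le Kd^\sigma$ and every $u_i$ lies within $Kd^\sigma$ of $E$. Gronwall's inequality gives (a).

*Step 3: ellipsoids.* Take an Auerbach basis of $E$, that is, a basis of unit vectors whose coordinate functionals have norm one. Approximate each $u_i$ within $Kd^\sigma$ by an element $\tilde u_i\in E$ whose coordinate vector $a_i$ has entries in $d^{\sigma+1}\mathbb Z$. These entries are bounded. Consequently $\Sigma=\sum_ia_ia_i^\top$ takes at most $\exp(Kd^{-2\varepsilon}\log(1/d))$ values in each class.

The class and $\Sigma$ determine the ellipsoid

$$\Big\{\sum_iw_i\tilde u_i:|w|^2\le d^{1-2\varepsilon}\Big\}.$$

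Let $\mathcal K$ be its closed $d^{\sigma-1}$-neighborhood among real functions. The number of pairs $(b,\mathcal K)$ is then at most $\exp(d^{-3\varepsilon})$. Property (b) follows from $\|\sum_iw_i(\tilde u_i-u_i)\|\le K|w|\sqrt m\,d^\sigma\le d^{\sigma-1}$.

With $\Sigma^+$ the pseudoinverse, $\tilde u_i$ belongs to the ellipsoid whenever $a_i^\top\Sigma^+a_i\le d^{1-2\varepsilon}$. Since $\sum_ia_i^\top\Sigma^+a_i=\operatorname{rank}\Sigma\le d^{-\varepsilon}$, this fails for at most $d^{\varepsilon-1}$ indices. Together with (a), this proves (c). ∎

Put $L=\lfloor d^{4\varepsilon-1}\rfloor$ and $h=Ld\sim d^{4\varepsilon}$. A **pattern** is the map of a run of $L$ fresh IID mask rows, independent of the actual masks.

**Lemma 3.7.** *Fix $\ell\ge1$ and $\delta>0$. With high probability there are a state $b_*$, within $Kd^\sigma$ of a neuron of the segment, and a closed set $\mathcal K$ of accessible functions such that, for independent patterns $P_1,\dots,P_\ell$,*

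$$\Pr\big(b_*,\ P_1b_*,\ P_2P_1b_*,\ \dots,\ P_\ell\cdots P_1b_*\ \text{all belong to }\mathcal K\big)\ge1-\delta.\tag{3.5}$$

*The probability in (3.5) is over the patterns only.*

*Proof.* Fix a pair $(b,\mathcal K)$ from the deterministic family and an offset $o\in\{1,\dots,\ell L\}$. Consider the blocks of length $\ell L$ that start at the indices $o+j\ell L$, where

$$0\le j<J:=\lfloor m/(\ell L)\rfloor-1\asymp d^{-4\varepsilon}.$$

Say that block $j$ fails if one of the states $\hat u_{o+j\ell L+lL}$, $0\le l\le\ell$, is undefined or lies outside $\mathcal K$.

Because $b$ is deterministic, $\hat u_i$ depends only on $c_1,\dots,c_i$. Let $\pi_j$ be the conditional probability that block $j$ fails, given the rows before it. If its starting state is defined, $1-\pi_j$ is exactly the probability in (3.5) with that state as $b_*$. By Azuma's inequality,

$$\sum_j\pi_j\le\#\{\text{failed blocks}\}+\delta J/2\tag{3.6}$$

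except with probability at most $e^{-\delta^2J/8}$. There are at most $\ell L\exp(d^{-3\varepsilon})$ choices of pair and offset. Hence, with high probability, (3.6) holds for all of them and the masks are good.

Now take the pair that Lemma 3.6 associates with the actual mask. Each index is tested in at most $\ell+1$ blocks, counting all offsets together. By (c), some offset has at most

$$(\ell+1)d^{\varepsilon-1}/(\ell L)=O(d^{-3\varepsilon})=o(J)$$

failed blocks. For that offset, (3.6) gives a block with $\pi_j\le\delta$. Take $b_*$ to be its starting state. ∎

For a holomorphic $\mathfrak B$-valued map $\Phi$ and a vector field $Y$, write $\mathcal L_Y\Phi(u)=D\Phi(u)Y(u)$. A **mask field** is a field

$$W_\psi=\int\psi(c)W_c\,\nu(dc),$$

where $\psi$ is real, bounded and centered. Its kernel is $g_\psi=\int\psi(c)g_c\,\nu(dc)$. A **word of order at most $k$** is a map $\mathcal L_{Y_{\ell-1}}\cdots\mathcal L_{Y_0}\mathrm{Id}$ in which at most $k$ letters $Y_j$ are mask fields and the others equal $\bar V$.

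**Proposition 3.8.** *Assume (H0). Let $\Lambda$ be a finite real combination of words of order at most $k$, and let $\delta,\varepsilon_0>0$. With high probability, uniformly over segments, a given segment has a neuron $u_i$ and a readout $w\in\mathbb R^m$ such that*

$$|w|^2\le d^{1-k-\varepsilon_0},\qquad\Big\|\sum_jw_ju_j-\Lambda(u_i)\Big\|\le\delta.$$

*Proof.* Let $\ell\ge1$ bound the lengths of the words. Choose $\varepsilon<1/8$ with $(2+8\ell)\varepsilon<\varepsilon_0$, and put $\sigma=k+\ell+2$.

*Step 1: expansion of a pattern.* Let $P$ be a pattern with rows $c_1,\dots,c_L$. Put $G_j=d\sum_{l\le j}W_{c_l}$ and $\kappa=\max_j\|G_j\|$. As in (3.3), $\kappa\le\sqrt{dh}\log(1/d)$ with high probability.

Let $v_0\in B_{2r}$, and let $v_l$ be its orbit along the pattern. The increments of this orbit are $O(d)$. Summation by parts gives

$$d\sum_{l\le j}W_{c_l}(v_{l-1})=G_j(v_{j-1})-\sum_{l<j}\big(G_l(v_l)-G_l(v_{l-1})\big)=G_j(v_0)+O(h\kappa).$$

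Using (3.1) and Gronwall's inequality, we obtain, uniformly on $B_{2r}$,

$$P=T[d\bar V]^L+G_L+O(h\kappa+hd).\tag{3.7}$$

The remainder is $o(\sqrt{dh})$. Also $\kappa=o(h)$, so $P=\mathrm{Id}+h\bar V+o(h)$.

*Step 2: approximating one letter.* For the letter $\bar V$, define

$$A\Phi=h^{-1}(\Phi\circ P-\Phi).$$

For a letter $W_\psi$, take independent patterns $P_1,P_1',\dots,P_M,P_M'$. Let $\xi_j=L^{-1/2}\sum_l\psi(c_l)$, summed over the rows of $P_j$, and define

$$A\Phi=\frac1{M\sqrt{dh}}\sum_{j=1}^M\xi_j\,(\Phi\circ P_j-\Phi\circ P_j').$$

Regard these as operators from bounded holomorphic maps on one ball to those on a fixed smaller ball, both contained in $B_{2r}$. By (3.7) and Taylor's formula, the first operator tends to $\mathcal L_{\bar V}$ in norm, in probability. For fixed $M$, the second differs by $o(1)$ in probability from the Lie derivative along the field with kernel

$$\frac1M\sum_{j=1}^M\xi_j(\hat g_j-\hat g_j').$$

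Here $\hat g_j=L^{-1/2}\sum_lg_{c_l}$ is summed over the rows of $P_j$, and $\hat g'_j$ is defined likewise from $P'_j$.

Each summand has mean $g_\psi$. Its second moment is bounded independently of $L$ in the Bergman space of a small complex neighborhood of $\{|v|\le4r\}\times Z$. This follows by expanding the square, since $\psi(c_l)$ and $g_{c_l}$ are bounded, centered and independent over $l$. The Bergman norm is a Hilbert norm that dominates the supremum norm on $\{|v|\le4r\}\times Z$. The average therefore has root mean square distance $O(M^{-1/2})$ from $g_\psi$.

Thus each letter is approximated to any prescribed accuracy, with probability as close to one as we wish, by fixing $M$ large and then taking $d$ small.

*Step 3: approximating words.* Use independent patterns for all letters, and a chain of $\ell+1$ radii from $2r$ down to $7r/4$. Replace every Lie derivative in $\Lambda$ by its operator $A$. For a suitable fixed $M$ and small $d$, the resulting map $\tilde\Lambda$ is within $\delta/2$ of $\Lambda$ on $B_{7r/4}$ with probability at least $3/4$.

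When expanded, $\tilde\Lambda$ is a combination of $M_1$ compositions of at most $\ell$ distinct patterns, where $M_1$ does not depend on $d$. The $\xi_j$ have bounded variance. So, with probability at least $3/4$, the absolute values of the coefficients sum to at most $Kd^{-k/2}h^{-\ell}$.

Apply Lemma 3.7 with tolerance $1/(4M_1)$, and fix an actual mask for which its conclusion holds. With probability at least $3/4$ over the patterns, all $M_1$ compositions send $b_*$ to accessible functions. Some choice of patterns therefore satisfies all three events.

For that choice, combine the readouts of the accessible functions using the coefficients of $\tilde\Lambda$. The resulting readout approximates $\tilde\Lambda(b_*)$ within $Kd^{-k/2}h^{-\ell}d^{\sigma-1}=o(1)$, and

$$|w|^2\le Kd^{-k}h^{-2\ell}d^{1-2\varepsilon}\le d^{1-k-\varepsilon_0}.$$

Finally, $b_*$ is within $Kd^\sigma$ of some neuron $u_i$, so $\Lambda(b_*)=\Lambda(u_i)+o(1)$. ∎

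### 3.4 Memory capacity estimates

It remains to identify the functions that words produce at the equilibrium.

**Lemma 3.9.** *Suppose that $\bar V(u)=-u+g_0(Su)$, where $g_0$ is real analytic and $g_0'(0)=\beta\ne0$. Let $\mathcal G$ be a family of real analytic kernels $g(v,z)$. Suppose that each of the families $\{g(0,\cdot):g\in\mathcal G\}$ and $\{\partial_vg(0,\cdot):g\in\mathcal G\}$, together with the constants, spans a dense subspace of $C(Z,\mathbb R)$.*

*Form words using $\bar V$ and at most $k$ fields $g(Su,z_0)$, $g\in\mathcal G$. The uniformly closed span of their values at $u=0$ and of the constants contains every continuous real function of at most $k$ samples.*

*Proof.* Treat $v_j=S^ju$ as separate variables. The two kinds of Lie derivative act as

$$\sum_j\big(-v_j+g_0(v_{j+1})\big)\partial_{v_j}\qquad\text{and}\qquad\sum_jg(v_{j+1},z_j)\partial_{v_j}.$$

Let $g^{[j]}$ be the kernel of the letter $Y_j$, with $g^{[j]}=g_0$ if $Y_j=\bar V$. By induction on its length, a word of length $\ell$ equals

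$$\Big(\prod_{j=0}^{\ell-2}\partial_vg^{[j]}(v_{j+1},z_j)\Big)\,g^{[\ell-1]}(v_\ell,z_{\ell-1})\tag{3.8}$$

plus terms involving only $v_0,\dots,v_{\ell-1}$ and $z_0,\dots,z_{\ell-2}$. Indeed, the next letter can introduce $v_{\ell+1}$ or $z_\ell$ only by differentiating in $v_\ell$, which occurs only in the last factor of (3.8). Moreover, each term contains one input-dependent factor for each letter from $\mathcal G$. At $u=0$, each term is therefore a function of at most $k$ samples.

We now use induction on $\ell$, starting from the constants. Suppose that the closed span contains all continuous functions of at most $k$ of the samples $z_0,\dots,z_{\ell-2}$. Given $j_1<\dots<j_l=\ell-1$ with $l\le k$, place kernels $g_1,\dots,g_l\in\mathcal G$ at these positions and $\bar V$ at all the others. The terms other than (3.8) already belong to the span. Hence so does

$$\beta^{\ell-l}\,\partial_vg_1(0,z_{j_1})\cdots\partial_vg_{l-1}(0,z_{j_{l-1}})\,g_l(0,z_{\ell-1}).$$

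Products in which some factors are constant are obtained by omitting positions, or from the induction hypothesis. Since $\beta\ne0$, the two density assumptions complete the step. ∎

*Proof of Theorem 3.1.* Write $y'=\Pi_ky$ and $y''=y-y'$.

**(i)** By (H1), $\mathfrak M$ consists of the constants, so $y''$ is orthogonal to $\mathcal P_k$. Comparison with the zero readout gives $|w_\lambda|\le\|y\|_2/\sqrt\lambda$. By (3.4), for good masks,

$$|\langle y'',Uw_\lambda\rangle|\le K(N^*/\lambda)^{1/2}d^{(k+1)(1/2-\varepsilon)}.$$

If $\alpha<k+1$, this tends to zero for small $\varepsilon$. Hence $\langle y-Uw_\lambda,y''\rangle=\|y''\|_2^2+o(1)$, and so $\|y-Uw_\lambda\|_2\ge\|y''\|_2-o(1)$.

**(ii)** If $1+\psi$ is the normalized indicator of a small ball around $c\in\operatorname{supp}\nu$, then $g_\psi$ approximates $g_c$. By (H2) and (H3), Lemma 3.9 therefore applies to the kernels $g_\psi$. Given $\delta_1>0$, there is a finite combination $\Lambda$ of words of order at most $k$ such that $\Lambda(0)$, after centering, is within $\delta_1$ of $y'$ in $\mathcal H$.

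Since $u_i^{(0)}=0$, (3.4) shows that $\|u_i\|\to0$ uniformly for good masks. By Proposition 3.8, each segment has, with probability $1-o(1)$, a readout with

$$\|Uw-y'\|_2\le3\delta_1,\qquad|w|^2\le d^{1-k-\varepsilon_0}.$$

The number of segments is comparable to $N^*d$. By Markov's inequality, with high probability at least half of them have such a readout. Average these readouts. Their supports are disjoint, so the average $\bar w$ satisfies

$$\|U\bar w-y'\|_2\le3\delta_1,\qquad\lambda|\bar w|^2\le K(\lambda/N^*)d^{-k-\varepsilon_0}.$$

The last expression tends to zero if $\varepsilon_0<\alpha-k$. By the optimality of $w_\lambda$,

$$\|y-Uw_\lambda\|_2^2\le(\|y''\|_2+3\delta_1)^2+o(1).$$

Since $\delta_1$ is arbitrary, (ii) follows. ∎

*Proof of Theorem 3.3(ii).* The neurons of the model are sums of functions of single samples. For IID inputs they are orthogonal to $y$, so $C^{\rm mod}(y)=0$. Since $y\in\mathcal H_2$, Theorem 3.1(ii) gives $C(y)\to1$. ∎

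*Proof of Theorem 3.2.* By symmetry of the masks, $F(x,\cdot)$ is even. Thus every element of $\mathfrak M$ is even in each sample. Each product generating $\mathcal P_k$ is even in all but at most $k$ samples, and is therefore orthogonal to $\mathcal O_k$. The proof of Theorem 3.1(i) now gives the upper bound whenever $\gamma$ is small enough for (H0) to hold.

For the lower bound, let $\nu_1$ be the law of the unscaled rows. Monomials are linearly independent in $L^2(\nu_1)$. For each nonzero multi-index $a$, we can therefore choose a polynomial $\psi_a$ with

$$\int\psi_a(c)c^{a'}\,\nu_1(dc)=a!\,\mathbf 1_{\{a'=a\}}\qquad(|a'|\le|a|).$$

In particular, $\psi_a$ is centered. By Taylor's formula, as $\gamma\to0$,

$$\gamma^{-|a|}\int\psi_a(c)f(\bar x+v+\gamma c\cdot z)\,\nu_1(dc)\longrightarrow f^{(|a|)}(\bar x+v)\,z^a,$$

uniformly for $z\in Z$ and $v$ in a fixed complex disc. Likewise, $\bar V(u)\to-u+f(\bar x+Su)-\bar x$.

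The limiting fields satisfy the assumptions of Lemma 3.9, because no derivative of $f$ vanishes at $\bar x$ and polynomials are dense in $C(Z,\mathbb R)$. Choose a combination $\Lambda^0$ of their words of order at most $k$ such that $\Lambda^0(0)$, after centering, is within $\delta_1$ of $y'$. The corresponding combination $\Lambda^\gamma$ of words in the actual fields converges to $\Lambda^0$ uniformly on a fixed ball.

Hypothesis (H0) holds with arbitrarily small $r$ once $\gamma$ is small. By Proposition 3.5, the neurons $u_i$ are then arbitrarily close to zero, and by uniqueness the response does not depend on this choice of $r$. For every sufficiently small fixed $\gamma$, we thus have $\|\Lambda^\gamma(u_i)-\Lambda^0(0)\|\le\delta_1$ for all $i$, with high probability. Apply Proposition 3.8 to $\Lambda^\gamma$ and average over segments as in the proof of Theorem 3.1(ii). ∎

## 4 The Ikeda and Mackey-Glass reservoirs

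**Normalized multidimensional signals.** Let $Z$ lie in the unit sphere, and let $\nu$ be uniform on a centered ball of radius $\gamma$. Any bounded signal can be put in this form by rescaling it and appending the coordinate $(1-|z|^2)^{1/2}$. This does not change the spaces $\mathcal H_k$. For a kernel that is analytic on $\mathbb R$, rotation invariance gives (H1).

Differentiating $f(\bar x+c\cdot z)$ at $c=0$ gives all homogeneous polynomials of degree $j$ whenever $f^{(j)}(\bar x)\ne0$. On the sphere, these include the homogeneous polynomials of lower degree and the same parity. Hence (H3) holds if infinitely many derivatives of each parity are nonzero at $\bar x$.

For the Ikeda kernel $f(x)=\eta\sin^2(x+\phi)$ with $\eta\neq0$, this is the condition $\sin(4\bar x+4\phi)\ne0$. For the Mackey-Glass kernel $f(x)=\eta x/(1+x^2)$, the derivative $f^{(j)}(\bar x)$ is a nonzero multiple of $\cos((j+1)\arg(\bar x+\mathrm i))$, so it suffices that $\bar x\ne0$. If $\eta>1$ and $\eta\ne2$, this kernel has the equilibrium $\sqrt{\eta-1}$, with slope $(2-\eta)/\eta$. The implicit function theorem then gives (H2) for small $\gamma$, and Theorem 3.1 applies.

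**Binary signals.** Let the inputs be independent fair signs and let the mask entries be $\pm\gamma$ with equal probability. Then (H1) holds for both kernels, and (H3) says that

$$f(\bar x+\gamma)\ne f(\bar x-\gamma),\qquad f'(\bar x+\gamma)\ne f'(\bar x-\gamma).$$

Under these conditions and (H2), the capacity for the parity of $k$ given past bits tends to one if $\alpha>k$ and to zero if $\alpha<k$.

**Parallel architectures.** Under (H1)–(H3) and for noninteger $\alpha$, the limit in Theorem 3.1 does not depend on the kernel parameters or on the mask realization. It depends on the architecture only through $\alpha$. For example, take unit delays and $\lambda=(N^*)^{-1/2}$. A single reservoir has $\alpha=3/2$ and captures only $\mathcal H_1$. Distributing the same neurons equally among about $(N^*)^{3/5}$ reservoirs gives $\alpha=15/4$ and captures $\mathcal H_3$. The gain comes from the larger separation between neurons, and a single reservoir with a correspondingly longer delay obtains it too.

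**Scope of the results.** The quadratic tasks simulated in [4] contain only products of simultaneous samples. They belong to $\mathcal H_1$, so those experiments do not test the failure described in Theorem 3.3(ii).

Theorems 3.1 and 3.2 give no rate of convergence. At an integer value of $\alpha$, Theorem 3.1 only places the capacity between two consecutive steps, although Theorem 3.3(i) reduces the case $\alpha=1$ to the averaged model. Unbounded inputs are not covered. For unbalanced inputs at a fixed gain, Propositions 3.5 and 3.8 remain valid under (H0), but we do not identify the limiting capacity.
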